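\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hm}{H_{\mathrm m}}
\newcommand{\Hc}{H_{\mathrm c}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{\LARGE\bf Transient overfitting in data-driven Davis--Yin splitting:\\
sharp finite-sample guarantees under strong monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the forward operator of a strongly monotone inclusion is an average of $N$ samples, replacing one sample moves the solution by $O(1/N)$. We ask whether the iterates of Davis--Yin (DY) splitting share this property when neither backward operator is Lipschitz, as happens with two constraint sets. They do not. We determine the worst-case replace-one sensitivity of the $K$-th iterate, up to constants, as a function of $K$, $N$, and the initial distance to the fixed points. For bounded initial distance, it grows like $\sqrt K/N$, reaches order $N^{-1/2}$ for monotone inclusions and $N^{-2/3}$ for convex minimization, and only then returns to $1/N$. This yields dimension-free residual certificates whose statistical excess has the optimal order $N^{-1/2}$ for every iteration budget. We also show that the dependence on the initial distance cannot be improved. On a well-conditioned problem, an intermediate iterate can have empirical residual $O(1/N)$ and true residual of order one, although the limit of the same iteration generalizes at the optimal rate.
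\end{abstract}

\section{Introduction}
Many problems in constrained optimization and equilibrium computation ask for a zero of a sum $A+B+C$ of monotone operators. Davis--Yin (DY) splitting~\cite{DY} finds one by evaluating the resolvents of $A$ and $B$ and the map $C$ once per step. In particular, it handles two constraint sets without ever projecting onto their intersection. If $C$ is an expectation under an unknown distribution, it is commonly replaced by a sample average approximation (SAA). The iteration then reduces an empirical residual, and one needs to know how much larger the true residual can be.

Algorithmic stability~\cite{BE,HRS} reduces this question to bounding the distance $\eta_K$ by which the $K$-th iterate can move when one of the $N$ samples is replaced. Fabiani and Franci~\cite{FF} took this approach for forward-backward splitting, and Martin, Fabiani, and Belgioioso~\cite{MFB} developed it for DY splitting. The latter work proves $\eta_K=O(K/N)$ and derives a certificate whose statistical excess vanishes if $K=o(\sqrt N)$. Sharper concentration inequalities for stable algorithms~\cite{BKZ,FL,NN} extend this range to $K=o(N)$. When the inclusion is strongly monotone \emph{and} $A$ or $B$ is Lipschitz, \cite{MFB} uses linear convergence to obtain $\eta_K=O(\alpha^K+1/N)$ with $\alpha<1$.

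The Lipschitz condition excludes problems with two constraint sets, including the regularized portfolio problem of~\cite{MFB}. One may expect it to be unnecessary. Strong monotonicity alone makes the SAA solution $O(1/N)$-stable~\cite{SSSS,MFB}, and forward-backward iterates have stability bounds of the same order in the strongly monotone case~\cite{HRS,FF}. For DY splitting, however, the available tools give much less. Combining $\eta_K=O(K/N)$ with the $O(K^{-1/4})$ bound of~\cite{DY} on the distance to the solution only yields $\sup_K\eta_K=O(N^{-1/5})$.

In this paper, we determine how sensitive DY splitting is under strong monotonicity alone. With all parameters other than $K$ and $N$ fixed, the worst-case order of $\eta_K$ is
\[
\underbrace{\begin{cases}
\sqrt K/N, & K\le N,\\
N^{-1/2}, & N\le K\le N^2,\\
K^{-1/4}, & N^2\le K\le N^4,\\
1/N, & K\ge N^4,
\end{cases}}_{\text{monotone inclusions}}
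\qquad\qquad
\underbrace{\begin{cases}
\sqrt K/N, & K\le N^{2/3},\\
N^{-1/2}K^{-1/4}, & N^{2/3}\le K\le N^2,\\
1/N, & K\ge N^2.
\end{cases}}_{\text{convex minimization}}
\]
The reason is that strong monotonicity does not damp the dual part of the DY state. The influence of a sample can accumulate there and pass to the primal iterate much later, at a speed limited by the residual. Our upper bounds give certificates with excess $O(N^{-1/2})$ for every $K$. Without any bound on the initial distance, they give a vanishing excess for $K=o(N^2)$. For monotone inclusions, we show that the SAA error itself follows the profile above, down to the sampling level $N^{-1/2}$. To our knowledge, neither these sensitivity laws nor the resulting transient overfitting have been described before. The overfitting results for gradient descent in~\cite{AKL,ZTZ,BL} do not concern problems with a fixed modulus of strong convexity.

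We borrow several ideas. Lemma~\ref{le:step} is a perturbed form of the basic inequality of~\cite{DY}. Residual rates like the auxiliary Lemma~\ref{le:convex} are known for Douglas--Rachford splitting and ADMM with restricted step sizes~\cite{DY2,ZAK}, and we use the double summation of~\cite{DY2}. Oracle terms that vanish on the training samples but not on new ones go back to~\cite{SSSS,Fel}. Averaged shifts are a standard source of slow fixed-point iterations~\cite{CSV}, and the delay in Example~\ref{ex:plane} is related to the stalling of Dykstra's algorithm~\cite{BBHK}.

\smallskip
\emph{Notation:} Operator-theoretic terminology and standard facts are those of~\cite{BC}. We write $J_{\gamma A}=(\Id+\gamma A)^{-1}$ for the resolvent, $\proj_{\mathcal Y}$ and $\operatorname N_{\mathcal Y}$ for the projection and normal cone of a closed convex set, $e_j$ for a standard basis vector, and $(a)_+=\max\{a,0\}$. A map $G$ is $\theta$-cocoercive if $\ip{G(x)-G(y)}{x-y}\ge\theta\|G(x)-G(y)\|^2$ for all $x,y$, and firmly nonexpansive if this holds with $\theta=1$.

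\section{Problem formulation}
Let $A,B:\R^n\rightrightarrows\R^n$ be maximally monotone. We seek $x$ with $0\in A(x)+B(x)+C(x)$, where $C$ is known only through a measurable oracle $O:\R^n\times\Xi\to\R^n$ and a dataset $\D=(\xi^1,\dots,\xi^N)\sim\mathbb P^N$. The following assumptions are in force throughout.

\begin{assumption}\label{as:mean}
$\E_{\xi\sim\mathbb P}[O(x,\xi)]=C(x)$ for all $x$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\|O(x,\xi)-O(x,\xi')\|\le\varsigma$ for all $x\in\operatorname{dom}B$ and $\xi,\xi'\in\Xi$.
\end{assumption}
\begin{assumption}\label{as:coco}
Every $O(\cdot,\xi)$ is $\theta$-cocoercive.
\end{assumption}
\begin{assumption}\label{as:strong}
The operators $A$, $B$, and every $O(\cdot,\xi)$ are strongly monotone with moduli $\mu_A,\mu_B,\mu_C\ge0$, respectively, and $\bar\mu=\mu_A+\mu_B+\mu_C>0$.
\end{assumption}

These are the assumptions of~\cite{MFB} without the Lipschitz condition on $A$ or $B$. We call an instance \emph{convex} if $A$, $B$, and every $O(\cdot,\xi)$ are subdifferentials of closed proper convex functions.

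Let $\widehat C_\D=\frac1N\sum_{i=1}^NO(\cdot,\xi^i)$. Both $\widehat C_\D$ and $C$ are $\mu_C$-strongly monotone and, by Jensen's inequality, $\theta$-cocoercive. Given $\gamma\in(0,2\theta)$ and a deterministic $\hat z_0$, the data-driven DY iteration $\hat z_{t+1}=\widehat T_\D(\hat z_t)$ reads
\begin{equation}\label{eq:DY}
\hat x_t=J_{\gamma B}(\hat z_t),\qquad
\hat y_t=J_{\gamma A}\big(2\hat x_t-\hat z_t-\gamma\widehat C_\D(\hat x_t)\big),\qquad
\hat z_{t+1}=\hat z_t+\hat y_t-\hat x_t .
\end{equation}
Let $T_{\mathrm{DY}}$ be the same map with $C$ in place of $\widehat C_\D$. The true and empirical residuals are $\rho_{\mathrm{DY}}(z)=\|z-T_{\mathrm{DY}}(z)\|$ and $\hat\rho_\D(z)=\|z-\widehat T_\D(z)\|$. As observed in~\cite[Proposition~1]{MFB}, nonexpansiveness of $J_{\gamma A}$ gives
\begin{equation}\label{eq:decomp}
\rho_{\mathrm{DY}}(\hat z_K)\le\hat\rho_\D(\hat z_K)+\gamma\|\Delta_\D(\hat x_K)\|,
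\qquad \Delta_\D=\widehat C_\D-C .
\end{equation}

We write $\D^i$ for a dataset that differs from $\D$ only in its $i$-th entry, and $\hat x^i_t,\hat z^i_t$ for its iterates. Define
\[
\eta_K=\sup_{i,\D,\D^i}\|\hat x_K-\hat x_K^i\|,\qquad
d_0=\sup_{\D\in\Xi^N}\dist\big(\hat z_0,\operatorname{fix}\widehat T_\D\big)\in[0,\infty].
\]
Our question is how large $\eta_K$ and the SAA error $\|\Delta_\D(\hat x_K)\|$ can be, in arbitrary dimension, for given $K\ge1$, $N$, and $d_0$. The answer is stated in terms of the constants
\[
\eps=\frac{\gamma\varsigma}{N},\qquad
\lambda=1-\sqrt{\frac{\gamma}{2\theta}},\qquad
\kappa=\lambda\,\frac{2\gamma\bar\mu}{1+2\gamma\bar\mu},
\]
which satisfy $0<\kappa<\lambda<1$, and the two profiles
\[
\Hm(K,d)=\min\big\{\eps\sqrt K,\ \sqrt{\eps d},\ dK^{-1/4}\big\},\qquad
\Hc(K,d)=\min\big\{\eps\sqrt K,\ \sqrt{\eps d}\,K^{-1/4}\big\}.
\]

\section{Main results}
All our upper bounds start from a comparison of two DY steps. For a fixed dataset $\D$, a \emph{step from $z$ with error $e$} consists of
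\begin{gather*}
x=J_{\gamma B}(z),\qquad b=z-x,\qquad c=\gamma\widehat C_\D(x),\qquad y=J_{\gamma A}(x-b-c-e),\\
a=x-b-c-e-y,\qquad r=x-y,\qquad z^+=z-r .
\end{gather*}
Thus $a\in\gamma A(y)$, $b\in\gamma B(x)$, $r=a+b+c+e$, and $z^+=y+b$. Given two steps, $[\,\cdot\,]$ denotes the difference between corresponding quantities.

\begin{lemma}\label{le:step}
For any two steps, let $\Pi=\ip{[a]}{[y]}+\ip{[b]+[c]}{[x]}\ge0$ and $m=\max\{\|[x]\|,\|[y]\|\}$. Then
\[
\kappa m^2\le\lambda\big(\|[r]\|^2+2\Pi\big)\le\|[z]\|^2-\|[z^+]\|^2+2m\|[e]\| .
\]
\end{lemma}
\begin{proof}
Using the two expressions for $r$, we have
\[
\|[z]\|^2-\|[z^+]\|^2=\|[r]\|^2+2\ip{[r]}{[y]+[b]}
=\|[r]\|^2+2\Pi-2\ip{[c]}{[r]}+2\ip{[e]}{[y]} .
\]
Cocoercivity gives $\|[c]\|^2\le\frac\gamma\theta\ip{[c]}{[x]}\le2(1-\lambda)^2\Pi$. By Young's inequality, $2\ip{[c]}{[r]}\le(1-\lambda)(\|[r]\|^2+2\Pi)$, which proves the second inequality.

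For the first, put $s=2\gamma\mu_A$ and $s'=2\gamma(\mu_B+\mu_C)$. Then
\[
\|[r]\|^2+2\Pi\ge\|[x]-[y]\|^2+s\|[y]\|^2+s'\|[x]\|^2
\ge\Big(\frac s{1+s}+s'\Big)\|[x]\|^2\ge\frac{s+s'}{1+s+s'}\|[x]\|^2 .
\]
The same bound holds for $[y]$ by symmetry.
\end{proof}

We record two uses of the lemma along a single run of~\eqref{eq:DY}, with $r_t=\hat z_t-\hat z_{t+1}$. First, compare steps $t$ and $t+1$, and let $m_t=\max\{\|\hat x_{t+1}-\hat x_t\|,\|\hat y_{t+1}-\hat y_t\|\}$. Then $\kappa m_t^2\le\|r_t\|^2-\|r_{t+1}\|^2$. Hence $\|r_t\|$ is nonincreasing and
\begin{equation}\label{eq:tail}
\sum_{t\ge k}m_t^2\le\|r_k\|^2/\kappa\qquad\text{for all }k\ge0 .
\end{equation}
Second, if $d_0<\infty$, compare step $t$ with the step from the fixed point $z^\star_\D$ nearest to $\hat z_0$. The point $x^\star_\D=J_{\gamma B}(z^\star_\D)$ is the unique zero of $A+B+\widehat C_\D$. Writing $\Pi_t$ for the resulting value of $\Pi$, we obtain
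\begin{equation}\label{eq:sums}
\sum_{t\ge0}\big(\|r_t\|^2+2\Pi_t\big)\le\frac{d_0^2}\kappa,\qquad
\sum_{t\ge0}\|\hat y_t-x_\D^\star\|^2\le\frac{d_0^2}\kappa .
\end{equation}
Moreover, $\|\hat z_t-z^\star_\D\|\le d_0$ for all $t$, so that
\begin{equation}\label{eq:rates}
\|r_K\|\le\frac{d_0}{\sqrt{\kappa K}},\qquad
\kappa\|\hat x_K-x^\star_\D\|^2\le\|\hat z_K-z^\star_\D\|^2-\|\hat z_{K+1}-z^\star_\D\|^2\le2d_0\|r_K\| .
\end{equation}
The rates in~\eqref{eq:rates} are those of~\cite{DY}. We now compare runs on neighboring datasets.

\begin{proposition}\label{pr:sqrt}
For all $\D$, $\D^i$, and $K$,
\[
\|\hat x_K-\hat x_K^i\|\le\|\hat z_K-\hat z_K^i\|\le\eps\sqrt{K/\kappa},\qquad
\sum_{t=0}^{K-1}\|\hat x_t-\hat x_t^i\|^2\le\frac{4K\eps^2}{\kappa^2}.
\]
\end{proposition}
\begin{proof}
A step on $\D^i$ is a step on $\D$ with error $\gamma(\widehat C_{\D^i}-\widehat C_\D)(\hat x_t^i)$, whose norm is at most $\eps$. By Lemma~\ref{le:step}, each step increases $\|\hat z_t-\hat z_t^i\|^2$ by at most $2\eps m-\kappa m^2$, where $m\ge\|\hat x_t-\hat x^i_t\|$. This quantity is bounded by $\eps^2/\kappa$, and also by $2\eps^2/\kappa-\kappa m^2/2$. Sum each of these bounds over $t<K$ and use nonexpansiveness of $J_{\gamma B}$.
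\end{proof}

The second bound shows that the averaged iterate $\frac1K\sum_{t<K}\hat x_t$ has sensitivity at most $2\eps/\kappa$. A much larger discrepancy between two runs can therefore occur only at a small fraction of the steps. On the other hand, \eqref{eq:tail} says that a discrepancy cannot disappear quickly once the residuals are small. The next result combines these facts through a discrete form of Agmon's interpolation inequality.

\begin{proposition}\label{pr:interp}
Let $\bar\rho_K=\sup_\D\hat\rho_\D(\hat z_K)$. Then
\[
\eta_K^2\le\frac{8\eps^2}{\kappa^2}+\frac{12\,\eps\sqrt K\,\bar\rho_K}{\kappa^{3/2}} .
\]
\end{proposition}
\begin{proof}
Continue both runs beyond step $K$ and put $u_t=\hat x_t-\hat x_t^i$. Proposition~\ref{pr:sqrt} gives $\sum_{t<2K}\|u_t\|^2\le8K\eps^2/\kappa^2$. Hence $\|u_j\|^2\le8\eps^2/\kappa^2$ for some $j\in\{K,\dots,2K-1\}$. Applying~\eqref{eq:tail} to each run gives $\sum_{t\ge K}\|u_t-u_{t+1}\|^2\le4\bar\rho_K^2/\kappa$. By the Cauchy--Schwarz inequality,
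\[
\|u_K\|^2-\|u_j\|^2=\sum_{t=K}^{j-1}\ip{u_t+u_{t+1}}{u_t-u_{t+1}}
\le\frac{2\sqrt{8K}\,\eps}{\kappa}\cdot\frac{2\bar\rho_K}{\sqrt\kappa},
\]
and $4\sqrt8\le12$.
\end{proof}

\subsection{Sensitivity bounds for every iteration budget}
Proposition~\ref{pr:interp} converts a residual rate into a sensitivity bound. For convex instances, the residual decays faster than in~\eqref{eq:rates}.

\begin{lemma}\label{le:convex}
Every convex instance satisfies $\bar\rho_K\le7d_0/(\kappa K)$.
\end{lemma}
\begin{proof}
Assume $d_0<\infty$, fix $\D$, omit the hats, and translate so that $x^\star_\D=0$. Write $\gamma A=\partial f$, $\gamma B=\partial g$, and $\gamma\widehat C_\D=\nabla h$, and define
\[
\Phi_t=\big(f(0)-f(y_t)+\ip{a_t}{y_t}\big)+\big(g(0)-g(x_{t+1})+\ip{b_{t+1}}{x_{t+1}}\big)+\big(h(0)-h(x_t)+\ip{c_t}{x_t}\big).
\]
By the subgradient inequality, the first bracket lies between $0$ and $\ip{a_t-a^\star}{y_t}$, where $a^\star$ belongs to the step from $z_\D^\star$. It also exceeds its value at time $t-1$ by at most $\ip{a_t-a_{t-1}}{y_t}$. The other two brackets satisfy the analogous bounds. In particular, $\Phi_t\ge0$ and $\sum_t\Phi_t\le\sum_t\Pi_t\le d_0^2/(2\kappa)$.

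Let $v_t=x_t-x_{t+1}$. The iteration gives
\[
b_t-b_{t+1}=x_{t+1}-y_t=r_t-v_t,\qquad a_t+b_{t+1}+c_t=v_t .
\]
Therefore, for $t\ge1$,
\begin{align*}
\Phi_t-\Phi_{t-1}
&\le\ip{a_t-a_{t-1}}{y_t}+\ip{b_{t+1}-b_t}{x_{t+1}}+\ip{c_t-c_{t-1}}{x_t}\\
&=\ip{v_t-v_{t-1}}{y_t}-\|r_t-v_t\|^2+\ip{c_t-c_{t-1}}{r_t}.
\end{align*}
Set $V_t=\Phi_t-\ip{v_t}{y_t}$. Since $\|v_t\|\le m_t$ and $\|c_t-c_{t-1}\|\le2m_{t-1}$,
\begin{align}
V_t-V_{t-1}&\le\ip{v_{t-1}}{y_{t-1}-y_t}-\|r_t\|^2+2(m_t+m_{t-1})\|r_t\|\nonumber\\
&\le-\tfrac12\|r_t\|^2+4m_t^2+5m_{t-1}^2 .\label{eq:lyap}
\end{align}
Nonexpansiveness of $J_{\gamma B}$ gives $\|v_t\|\le\|r_t\|$, so~\eqref{eq:sums} implies $\sum_t|V_t|\le3d_0^2/(2\kappa)$. In particular, $V_t\to0$. Summing~\eqref{eq:lyap} over $t>k$ and using~\eqref{eq:tail}, we get
\[
\tfrac12\sum_{t>k}\|r_t\|^2\le V_k+9\|r_k\|^2/\kappa .
\]
A second summation over $k\ge0$ gives $\sum_tt\|r_t\|^2\le21d_0^2/\kappa^2$. As $\|r_t\|$ is nonincreasing, the left-hand side is at least $K^2\|r_K\|^2/2$.
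\end{proof}

\begin{theorem}\label{th:upper}
For all $K,N\ge1$,
\[
\eta_K\le4\kappa^{-1}\big(\eps+\Hm(K,d_0)\big)\le4\kappa^{-1}\big(\eps+\eps^{1/2}d_0^{1/2}\big).
\]
If the instance is convex, then also
\[
\eta_K\le10\kappa^{-5/4}\big(\eps+\Hc(K,d_0)\big)\le10\kappa^{-5/4}\big(\eps+\eps^{2/3}d_0^{1/3}\big).
\]
\end{theorem}
\begin{proof}
We treat the entries of the two minima in turn. Proposition~\ref{pr:sqrt} covers $\eps\sqrt K$, so assume $d_0<\infty$. Proposition~\ref{pr:interp} and~\eqref{eq:rates} give $\eta_K^2\le(8\eps^2+12\eps d_0)/\kappa^2$, which covers $\sqrt{\eps d_0}$.

Next, the set $(A+B+\widehat C_\D)(x^\star_{\D^i})$ contains the vector $(\widehat C_\D-\widehat C_{\D^i})(x^\star_{\D^i})$, whose norm is at most $\varsigma/N$. Strong monotonicity gives $\|x^\star_\D-x^\star_{\D^i}\|\le\varsigma/(\bar\mu N)\le2\eps/\kappa$. With~\eqref{eq:rates}, this yields $\eta_K\le2\eps/\kappa+2\sqrt2\,\kappa^{-3/4}d_0K^{-1/4}$.

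For convex instances, Proposition~\ref{pr:interp} and Lemma~\ref{le:convex} give $\eta_K^2\le8\eps^2/\kappa^2+84\,\eps d_0\kappa^{-5/2}K^{-1/2}$. Finally, $\Hc(K,d_0)\le(\eps\sqrt K)^{1/3}(\sqrt{\eps d_0}K^{-1/4})^{2/3}=\eps^{2/3}d_0^{1/3}$.
\end{proof}

\subsection{A priori certificates without early stopping}
The martingale bound of~\cite{MFB} contains the term $\sqrt N\eta_K$, which does not vanish when $\eta_K$ has order $N^{-1/2}$. We use instead the following inequality of Nguyen-Cung and Nguyen~\cite[Section~2.1]{NN}. Earlier versions~\cite{BKZ,FL} have an additional factor $\log N$.

\begin{lemma}[\cite{NN}]\label{le:NN}
Let $g_1,\dots,g_N$ be integrable functions of independent variables $\xi^1,\dots,\xi^N$, with values in a separable Hilbert space. Suppose that $\E[g_i\mid(\xi^j)_{j\ne i}]=0$ and $\|\E[g_i\mid\xi^i]\|\le M$ almost surely, and that changing any $\xi^j$ with $j\ne i$ changes $g_i$ by at most $\beta$. Then, for every $\ell\ge2$,
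\[
\Big(\E\Big\|\sum_{i=1}^Ng_i\Big\|^\ell\Big)^{1/\ell}\le15\ell N\beta+2M\sqrt{\ell N}.
\]
\end{lemma}

\begin{theorem}\label{th:cert}
Fix $K\ge1$ and $\delta\in(0,1)$. Let $\ell=\max\{2,\log(1/\delta)\}$, and let $\bar\eta$ be any bound on $\eta_K$ from Theorem~\ref{th:upper}. With probability at least $1-\delta$,
\[
\|\Delta_\D(\hat x_K)\|\le6\varsigma\sqrt{\frac\ell N}+\frac{44\,\ell\,\bar\eta}{\theta}=:\varphi,
\qquad
\rho_{\mathrm{DY}}(\hat z_K)\le\hat\rho_\D(\hat z_K)+\gamma\varphi .
\]
\end{theorem}
\begin{proof}
We follow the reduction of~\cite{BKZ}. Let $W(x,\xi)=O(x,\xi)-C(x)$, which has mean zero and norm at most $\varsigma$ on $\operatorname{dom}B$. Since $2\theta O(\cdot,\xi)-\Id$ and $2\theta C-\Id$ are nonexpansive, $W(\cdot,\xi)$ is $1/\theta$-Lipschitz.

Form $\D^i$ with an independent replacement $\tilde\xi^i\sim\mathbb P$, and set $g_i=\E_{\tilde\xi^i}[W(\hat x_K^i,\xi^i)]$. The point $\hat x_K^i$ does not depend on $\xi^i$, so Lemma~\ref{le:NN} applies with $M=\varsigma$ and $\beta=\bar\eta/\theta$. Also, $\|\Delta_\D(\hat x_K)-\frac1N\sum_ig_i\|\le\bar\eta/\theta$. Hence
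\[
\big(\E\|\Delta_\D(\hat x_K)\|^\ell\big)^{1/\ell}\le16\ell\bar\eta/\theta+2\varsigma\sqrt{\ell/N}.
\]
By Markov's inequality, the SAA error exceeds $\mathrm e$ times this bound with probability at most $\mathrm e^{-\ell}\le\delta$. The second claim follows from~\eqref{eq:decomp}.
\end{proof}

If $d_0<\infty$, one radius $\varphi=O(N^{-1/2})$ is thus valid for every choice of $K$, in every dimension. For convex instances, $\varphi=6\varsigma\sqrt{\ell/N}+O(N^{-2/3})$, so conditioning and initial distance enter only through the lower-order term. If nothing is known about $d_0$, one still has $\varphi=O(N^{-1/2}+\sqrt K/N)$.

\subsection{Matching lower bounds}
We now show that both profiles are attained at every admissible step size, and that $\Hm$ is also attained by the SAA error.

\begin{theorem}\label{th:lower}
Fix $\theta,\varsigma>0$, $\gamma\in(0,2\theta)$, and $0<\mu\le1/(2\theta)$. There is $c_0>0$, depending only on $\gamma\mu$, with the following property. For all $N\ge1$, $K\ge2$, and $d\ge\gamma\varsigma$, each statement below holds for some instance that satisfies Assumptions~\ref{as:mean}--\ref{as:strong} with $\mu_C=\mu$ and has $d_0\le d$.
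\begin{enumerate}
\item[(i)] The instance is convex, $n\le4$, and $\eta_K\ge c_0(\eps+\Hc(K,d))$.
\item[(ii)] $\eta_K\ge c_0(\eps+\Hm(K,d))$.
\item[(iii)] For every dataset $\D$, both $\gamma\|\Delta_\D(\hat x_K)\|$ and $\rho_{\mathrm{DY}}(\hat z_K)+\hat\rho_\D(\hat z_K)$ are at least $c_0\min\{\gamma\varsigma,\Hm(K,d)\}$.
\end{enumerate}
\end{theorem}

The construction accumulates the influence of the data in one dual variable. A second dual variable acts as a clock and triggers the release of this influence at step $K$. In the monotone case, the clock must stay bounded and still move at the largest speed that~\eqref{eq:rates} allows. The next lemma provides it.

\begin{lemma}\label{le:clock}
For every integer $k\ge1$, there are a nonexpansive linear map $\Sigma$ on a Euclidean space and vectors $\chi,\nu$ with $\|\chi\|\le1=\|\nu\|$ such that $P=\frac34\Id+\frac14\Sigma$ satisfies
\[
\ip{\nu}{P^k\chi-P^t\chi}\ge\frac1{384}\min\Big\{1,\frac{k-t}{\sqrt k}\Big\},\qquad 0\le t\le k .
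\]
\end{lemma}
\begin{proof}
Let $j=\lceil\sqrt k\rceil+4\le6\sqrt k$, $m=4j$, $t_2=4j^2$, and $t_1=t_2-4m\ge k$. Let $\Sigma$ be the right shift on $\R^{m+t_2}$, let $\chi_0$ be the normalized indicator of the first $m$ coordinates, and let $\nu=\Sigma^{j^2}\chi_0$. For $t\le t_2$,
\[
g_t:=\ip{\nu}{P^t\chi_0}=\E\big(1-|X_t-j^2|/m\big)_+,\qquad X_t\sim\operatorname{Bin}(t,1/4).
\]
We have $\E|X_t-t/4|\le\sqrt{3t}/4\le m/4$. Hence $g_t\le1/4$ for $t\le t_1$, and $g_{t_2}\ge3/4$.

Let $t^\star$ maximize $g_t-(t-t_1)_+/(16m)$ over $0\le t\le t_2$. The maximum is at least $1/2$, so $t^\star>t_1$ and $g_{t^\star}-g_t\ge1/4$ for $t\le t_1$. For $t_1\le t\le t^\star$, maximality gives $g_{t^\star}-g_t\ge(t^\star-t)/(16m)$. Since $16m\le384\sqrt k$, we may take $\chi=P^{t^\star-k}\chi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\sigma=\gamma\mu\in(0,1)$. The scalar instance $A=B=0$, $O(x,\xi)=\mu x-\xi$, $\Xi=\{0,\sigma\varsigma\}$, $\hat z_0=0$ has $d_0=\gamma\varsigma$ and $\eta_K\ge\sigma\eps$. It therefore suffices to prove (i) and (ii) without the summand $\eps$. In (i) we may also assume $\eps\sqrt K\le d$, since otherwise $\Hc\le\eps$. We build a convex instance for (i) and a monotone instance for (ii) and (iii) in parallel. Put
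\[
k=K-1,\qquad\phi=K^{-1/2},\qquad p=\tfrac16\min\{\eps,d/\sqrt K\}.
\]

\emph{Step 1: Space and oracle.}
Vectors have four blocks $(u,o,s,q)$, which we call input, output, store, and clock. The blocks $o$ and $s$ lie in $\R^{\mathcal T}$ for a finite set $\mathcal T$. Let $B$ be the normal cone of the subspace $\mathcal W=\{s=0,\ q=0\}$.

In the convex instance, all blocks are scalars, $\mathcal T=\{T\}$, $\Xi=\{0,1\}$, and
\[
\gamma O(x,\xi)=\sigma x-(Np\xi,0,0,0).
\]
We set $\bar p=p\sum_i\xi^i$. Until Step 5, we take a dataset with $\bar p=p$.

In the monotone instance, $\mathbb P$ is uniform on $\Xi=\{1,\dots,2N\}$, $u\in\R^{2N}$, and $\mathcal T$ is the family of nonempty subsets of $\Xi$. For $x=(u,o,s,q)$, let
\[
\gamma O(x,j)=\sigma x+\big(-2Np\,e_j,\ \sigma\proj_{\mathcal B_j}(o),\ 0,\ 0\big),\qquad
\mathcal B_j=\Big\{o:\|o\|\le\frac{\gamma\varsigma}{4\sigma},\ o_U=0\text{ whenever }j\in U\Big\}.
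\]
For an arbitrary dataset, we set $\bar p=2p\sum_ie_{\xi^i}$ and let $T\in\mathcal T$ be the set of observed values.

Both oracles are gradients of $\mu$-strongly convex functions and are $2\mu$-Lipschitz, hence $\theta$-cocoercive. Assumption~\ref{as:noise} holds on all of $\R^n$ because $2\sqrt2Np+\gamma\varsigma/2\le\gamma\varsigma$. Whenever the output block of $x$ is a multiple of $e_T$, we have $\gamma\widehat C_\D(x)=\sigma x-(\bar p,0,0,0)$.

We specify $A$ through its resolvent, which we take for now to be
\[
G=\tfrac12(G_1+G_2)+\tfrac12G_3 .
\]
Here $G_1$, $G_2$, and $G_3$ are firmly nonexpansive maps, defined below, on the blocks $(u,s)$, $q$, and $(o,s,q)$, respectively, and they are extended by zero. Since $G_1$ and $G_2$ act on different blocks, $G$ is firmly nonexpansive.

Write $\hat z_t=(u_t,o_t,-s_t,-q_t)$, with $u_0=o_0=s_0=0$. Then $\hat x_t=(u_t,o_t,0,0)$. As long as $o_t$ is a multiple of $e_T$, iteration~\eqref{eq:DY} is
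\begin{equation}\label{eq:rec}
w_t=\big((1-\sigma)u_t+\bar p,\ (1-\sigma)o_t,\ s_t,\ q_t\big),\qquad
(u_{t+1},\ o_{t+1},\ s_t-s_{t+1},\ q_t-q_{t+1})=G(w_t).
\end{equation}
The \emph{free recursion} is~\eqref{eq:rec} with $G_3$ and the output block deleted. It is itself a DY iteration, so its update map is nonexpansive. We denote its trajectory by $(u^\circ_t,s^\circ_t,q^\circ_t)$. From now on, we identify multiples of $e_T$ with scalars.

\emph{Step 2: The store.}
In the convex instance, let $G_1$ be the gradient of $\frac14(u-\phi s)^2$. It is firmly nonexpansive because $\phi\le1$.

In the monotone instance, define for $U\in\mathcal T$
\[
Q_U=\{u:u_j\ge2p\text{ for }j\in U,\ u_j=0\text{ for }j\notin U\},\qquad
F_U(u)=\big(p-\dist(u,Q_U)\big)_+ .
\]
Distinct sets $Q_U$ are at distance at least $2p$. Hence $F=(F_U)_{U\in\mathcal T}$ has at most one nonzero coordinate at each point. Moreover, if $U\ne U'$ and $F_U(u),F_{U'}(u')>0$, then $F_U(u)+F_{U'}(u')\le\|u-u'\|$. It follows that $F$ is nonexpansive. Let
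\[
G_1(u,s)=\tfrac12\big(u,\ \phi^2s-\phi F(u)\big).
\]
For two arguments, put $g=\phi[s]-[F]$. Then $G_1$ is firmly nonexpansive because
\[
\ip{[G_1]}{([u],[s])}=\tfrac12\big(\|[u]\|^2+\|g\|^2+\ip g{[F]}\big)\ge\tfrac14\big(\|[u]\|^2+\|g\|^2\big)\ge\|[G_1]\|^2 .
\]
In this instance, $u_t=u_t^\circ$ is a nonnegative multiple of $\bar p$. The input block of $w_t$ therefore lies in $Q_T$, where $F=pe_T$.

In both instances, $s^\circ_{t+1}=s^\circ_t+\phi l_t/4$. In the monotone one, $l_t=p-\phi s_t^\circ$. In the convex one, $l_t=p-\phi s_t^\circ+(1-\sigma)u_t^\circ$ and $u_{t+1}^\circ=l_t/4$. Induction gives $0\le\phi s_t^\circ\le p/2$ and $p/2\le l_t\le2p$ for $t\le k$. Thus $s_t^\circ$ increases up to time $k$, and $S=s_k^\circ$ satisfies
\begin{equation}\label{eq:S}
\tfrac1{96}\min\{\eps\sqrt K,d\}=\tfrac1{16}p\sqrt K\le S\le d .
\end{equation}
In the monotone instance, $S$ is the same for all datasets.

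\emph{Step 3: The clock.}
In the convex instance, take $v=\min\{S,d/K\}$, $G_2\equiv-2v$, $q_0=0$, and $\nu=1$, so that $q_t^\circ=vt$. In the monotone instance, take $v=\min\{S,d/\sqrt K\}$, $G_2=\frac12(\Id-\Sigma)$, and $q_0=384d\chi$, with $\Sigma,\chi,\nu$ from Lemma~\ref{le:clock}, so that $q_t^\circ=P^tq_0$. In both cases, $G_2$ is firmly nonexpansive and
\begin{equation}\label{eq:clock}
\|q_t^\circ\|\le384d,\qquad\ip\nu{q_k^\circ-q_t^\circ}\ge\min\{v(k-t),S\},\qquad0\le t\le k .
\end{equation}

\emph{Step 4: The release.}
Let
\[
\psi=\sqrt{v/(8S)},\qquad\tau=\ip\nu{q_k^\circ}+S/2,\qquad n_U=(0,e_U,\psi e_U,\psi\nu)\quad(U\in\mathcal T).
\]
Let $\mathcal K$ be the convex cone generated by the vectors $n_U$, and define $G_3(w)=\proj_{\mathcal K}\big(w-(0,0,0,\tau\nu)\big)$. If $o_t$ and $s_t$ are multiples of $e_T$ and $\ip\nu{q_t}\le\tau$, then
\begin{equation}\label{eq:gate}
G_3(w_t)=h_tn_T,\qquad h_t=\frac{\big((1-\sigma)o_t+\psi\pi_t\big)_+}{1+2\psi^2},\qquad\pi_t=s_t+\ip\nu{q_t}-\tau .
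\end{equation}
Indeed, $h_tn_T$ is the projection onto the ray of $n_T$, and the remainder has inner product $\psi(\ip\nu{q_t}-\tau)-\psi^2h_t\le0$ with every other generator. By~\eqref{eq:clock}, the free counterpart of $\pi_t$ satisfies
\[
\pi^\circ_t\le S/2-\min\{v(k-t),S\}\quad(t\le k),\qquad\pi_k^\circ=S/2 .
\]

Let $E_t=\|(u_t,s_t,q_t)-(u^\circ_t,s^\circ_t,q^\circ_t)\|$. We claim that, for all $t\le k$, the blocks $o_t$ and $s_t$ are multiples of $e_T$, $0\le o_t\le\psi S$, and $E_t\le S/8$. This is true at $t=0$. If it holds at time $t$, then $\ip\nu{q_t}\le\tau$, so~\eqref{eq:gate} applies, and $|\pi_t-\pi^\circ_t|\le S/4$. Hence $h_t\le2\psi S$, and the next output and store are multiples of $e_T$. Since the free update is nonexpansive,
\[
o_{t+1}=h_t/2\in[0,\psi S],\qquad E_{t+1}\le E_t+\psi h_t/\sqrt2\le E_t+v/4 .
\]
As long as $k-t\ge S/(2v)$, we have $\pi_t^\circ\le0$, so $h_t$, $o_{t+1}$, and $E_{t+1}$ all remain zero. Fewer than $S/(2v)$ indices $t<k$ are left, and each adds at most $v/4$ to $E_t$. Thus $E_{t+1}\le S/8$ for $t<k$, which proves the claim.

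At time $k$, the claim gives $\pi_k\ge S/4$. Since $\psi^2\le1/8$, the output at step $K$ is $o_Ke_T$ with
\begin{equation}\label{eq:out}
o_K\ge\psi S/10\ge\sqrt{Sv}/30 .
\end{equation}
By~\eqref{eq:S}, $\sqrt{Sv}\ge\Hc(K,d)/96$ in the convex instance, and $\sqrt{Sv}\ge\Hm(K,d)/96$ in the monotone one.

\emph{Step 5: Sensitivity and SAA error.}
In the convex instance, consider the neighboring dataset with $\bar p=0$. By induction, it has $u_t=o_t=s_t=0$ and $\pi_t\le-S/2$ for $t\le k$, so its output at step $K$ is zero. In the monotone instance, two neighbors with different sets $T$ have orthogonal outputs. In both cases $\eta_K\ge o_K$, which gives the bounds in (i) and (ii).

For (iii), let $w$ and $\tilde w$ be the arguments of $G$ in the empirical and exact steps from $\hat z_K$. Then $w-\tilde w=-\gamma\Delta_\D(\hat x_K)$. Its store and clock blocks vanish, and its output block is $\alpha e_T$, where
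\[
\alpha=\Big(1-\frac{|T|}{2N}\Big)\min\Big\{\sigma o_K,\frac{\gamma\varsigma}4\Big\}\ge\frac12\min\Big\{\sigma o_K,\frac{\gamma\varsigma}4\Big\}.
\]
Hence $\gamma\|\Delta_\D(\hat x_K)\|\ge\alpha$.

The two residuals are $\|\hat x_K-G(w)\|$ and $\|\hat x_K-G(\tilde w)\|$. Expand $G_3(w)$ and $G_3(\tilde w)$ in the linearly independent generators $n_U$. If either has coefficient zero on $n_T$, the corresponding residual is at least $o_K\ge\alpha$. Otherwise, both projection remainders are orthogonal to $n_T$, so $Z=G_3(w)-G_3(\tilde w)$ satisfies $\ip{n_T}Z=\ip{n_T}{w-\tilde w}=\alpha$. The output and clock blocks of $Z$ are twice those of $G(w)-G(\tilde w)$, and its store block is $\psi$ times its output block. Therefore
\[
\alpha\le\|n_T\|\,\|Z\|\le2\sqrt{(1+2\psi^2)(1+\psi^2)}\,\|G(w)-G(\tilde w)\|\le3\|G(w)-G(\tilde w)\| .
\]
In either case the residuals sum to at least $\alpha/3$. With~\eqref{eq:out}, this gives the bounds in (iii).

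\emph{Step 6: The operator $A$ and the initial distance.}
It remains to bound $d_0$, which involves all datasets. The operator $A_0=G^{-1}-\Id$ is maximally monotone with resolvent $G$. In the convex instance, $G$ is a nonexpansive gradient of a convex function, so $A_0$ is a subdifferential by Moreau's characterization of proximal maps.

By Steps 2--4, the states considered up to time $k$, as well as $G(0)$, are bounded by an absolute multiple of $d$. Also, $G$ is nonexpansive and $\|\gamma O(x,\xi)\|\le2\|x\|+d$. Hence there is an absolute constant $c_1$ such that $\|w-G(w)\|<L:=c_1d$ at every argument $w$ used in Steps 4 and 5. Let $\mathcal L$ be the closed ball of radius $L$ about the origin, and define
\[
\gamma A=\big(A_0^{-1}+\operatorname N_{\mathcal L}\big)^{-1}.
\]
The domain of $A_0^{-1}$ meets the interior of $\mathcal L$. By the sum theorems~\cite{BC}, $A$ is maximally monotone, and it is a subdifferential whenever $A_0$ is. The graph of $\gamma A$ contains all the pairs $(G(w),w-G(w))$ used above, so Steps 4 and 5 hold with $J_{\gamma A}$ in place of $G$.

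Since $A$ has bounded range, it has full domain. For every dataset, $A+B+\widehat C_\D$ is therefore maximally and strongly monotone, and has a zero $x^\star\in\mathcal W$. Write $a^\star+b^\star+\gamma\widehat C_\D(x^\star)=0$, with $\|a^\star\|\le L$ and $b^\star\perp\mathcal W$. As $\widehat C_\D(x^\star)\in\mathcal W$, both $b^\star$ and $\gamma\widehat C_\D(x^\star)$ have norm at most $L$. Strong monotonicity then gives $\sigma\|x^\star\|\le L+d$. The point $x^\star+b^\star$ is fixed by $\widehat T_\D$, so $d_0\le c_2d/\sigma$ for an absolute constant $c_2\ge1$.

Finally, let $\omega=\sigma/c_2$, and replace $A$, $O$, and $\hat z_0$ by $\omega A(\cdot/\omega)$, $\omega O(\cdot/\omega,\cdot)$, and $\omega\hat z_0$. This preserves all assumptions and multiplies all iterates, errors, and $d_0$ by $\omega$. The rescaled instances have $d_0\le d$, which completes the proof.
\end{proof}

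The SAA error never exceeds $\varsigma$, and additive noise alone produces an error of order $\varsigma/\sqrt N$. Under the conditions of Theorem~\ref{th:lower}, part (iii) and the moment bound in the proof of Theorem~\ref{th:cert} therefore give
\[
\sup_{\text{instances with }d_0\le d}\ \big(\E\|\Delta_\D(\hat x_K)\|^2\big)^{1/2}
\asymp\frac\varsigma{\sqrt N}+\min\Big\{\varsigma,\ \frac{\varsigma\sqrt K}N,\ \sqrt{\frac{\varsigma d}{\gamma N}},\ \frac d{\gamma K^{1/4}}\Big\},
\]
with constants that depend only on $\gamma\mu$ and $\gamma/\theta$. In particular, without a bound on $d_0$, the worst-case SAA error vanishes if and only if $K=o(N^2)$.

The error also appears in the true residual. Take $N\ge2$, $d=N\gamma\varsigma$, and $K=N^4$, so that $\Hm(K,d)=\gamma\varsigma$. By~\eqref{eq:rates} and Theorem~\ref{th:lower}(iii), every dataset gives
\[
\hat\rho_\D(\hat z_K)\le\frac{\gamma\varsigma}{\sqrt\kappa N},\qquad
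\rho_{\mathrm{DY}}(\hat z_K)\ge\gamma\varsigma\Big(c_0-\frac1{\sqrt\kappa N}\Big).
\]
This overfitting is transient. Since $\Hm(K,d)\to0$ as $K\to\infty$, Theorem~\ref{th:cert} shows that continuing the same run brings the true residual down to $O(\gamma\varsigma/\sqrt N)$ at any fixed confidence level.

\section{Examples}
We give two analytical examples in which $A$ and $B$ are both normal cones. The first shows that the exponent $2/3$ already occurs in the plane.

\begin{example}[A line and a half-plane]\label{ex:plane}\normalfont
Let $A$ and $B$ be the normal cones of the line $\R\,(\sqrt K,-1)$ and the half-plane $\{x_2\le0\}$. Take $O(x,\xi)=x-(\xi,0)$, $\gamma=\theta=1$, and $\Xi=\{K\eps,K\eps+\varsigma\}$. Then~\eqref{eq:DY} is Dykstra's recursion, here with a nonzero initial correction, for projecting $(\bar\xi,0)$ onto the intersection of the two sets, where $\bar\xi$ is the sample mean. Its limit is nonexpansive in $\bar\xi$.

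Let $\omega=K/(K+1)$. The second coordinate $\zeta_t$ of $\hat z_t$ obeys
\[
\zeta_{t+1}=\omega(\zeta_t)_+-(1-\omega)\sqrt K\,\bar\xi ,
\]
and the second coordinate of $\hat x_t$ is $\min\{\zeta_t,0\}$. Start from $\hat z_0=(0,K^{3/2}\eps(\omega^{-K}-1))$. For $\bar\xi=K\eps$, we get $\zeta_t=K^{3/2}\eps(\omega^{t-K}-1)$, which is at least $\eps\sqrt K$ for $t<K$ and zero at $t=K$. Replacing one sample raises $\bar\xi$ by $\eps$ and lowers $\zeta_t$ by $\eps\sqrt K(1-\omega^t)$ for $t\le K$. Hence $\eta_K\ge\eps\sqrt K/2$.

For every dataset, the projection of $(\bar\xi,0)$ onto the line is a fixed point, so $d_0\le3K^{3/2}\eps+\varsigma$. With $K=\lfloor N^{2/3}\rfloor$, we obtain $d_0\le4\varsigma$ and $\eta_K\ge\varsigma N^{-2/3}/3$.
\end{example}

\begin{example}[Portfolio constraints]\normalfont
As in~\cite{DY,MFB}, let $A$ and $B$ be the normal cones of $\{x:m^\top x\ge r\}$ and the standard simplex, with $m_j>r$ for some $j$. Let $O$ be the gradient of any smooth, strongly convex loss that satisfies our assumptions and has $\|O\|\le M$ on the simplex. The constraints are polyhedral, so each SAA solution $x^\star$ has a multiplier $\nu\ge0$ with
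\[
\nu m-\widehat C_\D(x^\star)\in B(x^\star),\qquad\nu(m^\top x^\star-r)=0 .
\]
Testing the inclusion against $e_j-x^\star$ gives $\nu(m_j-r)\le\sqrt2M$. The point $x^\star+\gamma(\nu m-\widehat C_\D(x^\star))$ is fixed by $\widehat T_\D$. For $\hat z_0$ in the simplex, it follows that
\[
d_0\le\sqrt2+\gamma M\Big(1+\frac{\sqrt2\,\|m\|}{m_j-r}\Big).
\]
Theorems~\ref{th:upper} and~\ref{th:cert} then give $\sup_K\eta_K=O(N^{-2/3})$ and an explicit certificate with excess $O(N^{-1/2})$ for every $K$, although neither $A$ nor $B$ is Lipschitz.
\end{example}

\section{Conclusion}
We determined the worst-case replace-one sensitivity of data-driven DY splitting under strong monotonicity alone. The solution and the averaged iterate have sensitivity $O(1/N)$, whereas the last iterate reaches order $N^{-2/3}$ in convex minimization and $N^{-1/2}$ in general. These bounds are small enough to certify the true residual at the optimal rate without early stopping. For monotone inclusions, the resulting bound on the SAA error is sharp jointly in $K$, $N$, and $d_0$.

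We have not optimized the dependence on the conditioning. Our monotone lower bound uses a dimension exponential in $N$, and we do not know the smallest dimension that suffices. For convex instances, the sensitivity bound is sharp, but we leave open whether the corresponding lower-order term of the certificate is necessary.

\end{document}
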